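\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem*{examplec}{Example 1 (continued)}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CP}{\operatorname{CP}}
\newcommand{\ahat}{\widehat{\boldsymbol{\alpha}}}

\title[Shorter intervals for realized treatment effects]{On when confidence intervals for realized treatment effects can be shorter than every prediction interval in settings with few treated units}
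\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alvarez and Ferman (2025) show that, with few treated units, one plug-in interval is a prediction interval under any dependence between effects and errors, and a confidence interval for the realized effect under independence. We ask whether it can be shortened. For prediction, nothing can be gained beyond the choice of tail probabilities. For the realized effect, we construct intervals that keep the coverage guarantee and are strictly shorter in every sample. With smooth iid errors, such intervals exist for every large enough fixed number of treated units if and only if the errors are not normal. Four treated units suffice under a skewness condition, while with three a regular shortest interval cannot be improved. When the number of treated units grows, an explicit interval is never longer than the plug-in one and is shorter by a constant factor on average under homogeneous effects.
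\end{abstract}

\maketitle

\section{Introduction}

When only a few units are treated, the data say little about how treatment effects vary. It is then natural to target the average of the effects that those units actually received. This target is random, and it admits two kinds of coverage statement. A prediction interval covers it over repeated draws of the effects. A confidence interval for the realized effect covers it conditionally on the effects. The main result of \citet{AF}, their Proposition 1, is that a single construction delivers both. One imputes the untreated outcomes and subtracts two estimated quantiles of the average error from the point estimate, as in \citet{CT} and \citet{FP}. This \emph{plug-in interval} is asymptotically a prediction interval under any dependence between effects and errors, and a confidence interval for the realized effect when the two are independent.

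This note asks, for each target, whether a shorter interval can offer the same guarantee. The two answers differ.

First, we settle the question for prediction. We give a finite-sample coverage bound for the plug-in interval that needs neither a parametric model nor a fixed number of treated units. We then prove a converse: every prediction set that is valid under arbitrary dependence contains a valid set that uses the treated outcomes only through their average. With a unimodal average error, no such set is shorter in expectation than the best plug-in interval.

Next, we turn to the realized effect, which is the subject of our main result. Holding the number of treated units fixed, we construct an interval that is strictly shorter than the plug-in interval \emph{in every sample} and covers with more than the nominal probability \emph{for every vector of effects}. The construction applies even when the tail probabilities have been chosen to minimize length. For smooth iid errors, it works with four or more treated units under a skewness condition, and with sufficiently many treated units for every non-normal law. We also prove that a regular shortest interval cannot be improved with three or fewer treated units, or with normal errors. The improvement survives estimation of the error law.

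Finally, we show that the gain can be of first order. When the number of treated units grows but remains small relative to the number of controls, we give an explicit interval that is asymptotically valid uniformly over the effects and is never longer than the plug-in interval. Under homogeneous effects it is shorter on average by a constant factor, for every non-normal error law with a continuous distribution function and finite moments.

Work on prediction in these settings has concentrated on validity \citep{CFT,CWZ,LTD,LX}, while \citet{ZR} and \citet{TZY} study the limits of predicting individual effects. We know of no comparison of the lengths attainable for the two targets. Our closest antecedents lie in decision theory. Stein conjectured that the best invariant \emph{point estimator} of one coordinate of a location vector is admissible up to dimension three and inadmissible from dimension four. \citet{Portnoy} gave examples, and \citet{BergerA,BergerI} proved general results for convex losses, with inadmissibility requiring a particular moment structure. The threshold of four and the parabolic scaling behind it come from that work, and we carry them over to coverage and length. Our result for all non-normal laws needs no such moment structure and rests on a different construction.

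We borrow several other ideas. Small perturbations that decay at infinity go back to \citet{Stein} and \citet{Brown}, and our impossibility proofs use the method of \citet{Blyth}. Admissibility under normal errors is known \citep{Joshi,KGL}, and we only add a quantitative form. Our last result reduces the problem to a normal model with a sign-restricted nuisance parameter, as studied by \citet{KM}, and the interval we use in that model is due to \citet{Cox}. What is new there is that non-normal errors supply a useful sign restriction without any prior knowledge about the effects.

Overall, the two targets share a valid interval but not an efficient one. The independence assumption that justifies conditioning on the effects also makes the dispersion of the treated outcomes informative.

\section{Leading example}\label{sec_lead}

This section explains the source of the gain for a difference in means.

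\subsection{Setup} There are $k=N_1$ treated units with outcomes $Y_i=\mu+\alpha_i+\epsilon_i$, and $N_0$ controls with outcomes $\mu+\epsilon_j^0$. All errors are iid with mean zero, variance $\sigma^2$ and law $F$. A bar denotes an average over the treated units, so the target is $\bar\alpha$. The difference in means $\ahat$ satisfies $\ahat-\bar\alpha=\bar\epsilon+O_P(N_0^{-1/2})$. The plug-in interval estimates two quantiles of $\bar\epsilon$ by resampling $k$ control residuals.

\begin{example}
The units are hospitals, the treatment is a procurement reform, and the outcome is annual cost. Occasional expensive cases make cost shocks skewed to the right, and we take $F$ to be a centered gamma law. Effects are independent of the shocks if they vary only with how well the reform was implemented.
\end{example}

\subsection{What the dispersion of treated outcomes reveals} The plug-in interval discards the differences $Y_i-\bar Y$. This seems harmless, since unrestricted effects can generate any differences. Under independence, however, effects can only add to dispersion on average:
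\[
\E\Big[\sum_{i}(Y_i-\bar Y)^2\,\Big|\,\alpha\Big]=(k-1)\sigma^2+\sum_i(\alpha_i-\bar\alpha)^2 .
\]
Unusually \emph{low} dispersion is therefore evidence about the errors. If the errors are skewed, it is also evidence about their average.

\begin{examplec}
If the treated hospitals have very similar costs, it is unlikely that any of them faced an expensive case, so $\bar\epsilon$ is probably low. We can move the interval accordingly and shorten it. For gamma shocks with shape at least two, we will show that the shortest plug-in interval can be improved if and only if at least four hospitals are treated.
\end{examplec}

\subsection{Why this information is useless for prediction} If effects may depend on the errors, they can cancel them. Setting $\alpha_i=y_i-\mu-\epsilon_i$ produces any outcomes $y$ we like, whatever the errors were. A procedure that must remain valid in this case can learn nothing about $\bar\epsilon$ from the treated units.

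\section{General results}\label{sec_gen}

\subsection{Setting} We use the framework of \citet{AF}. For $i=1,\ldots,k$, untreated outcomes are $Y_i(0)=M_i+\epsilon_i$, where $M_i$ is a proxy with estimator $\hat M_i$. We observe $Y_i=Y_i(0)+\alpha_i$, together with other data $\xi$ that take values in a Polish space and include the covariates $X$. With $r=M-\hat M$, the vector of estimated effects is
\[
\hat y=Y-\hat M=\alpha+\epsilon+r ,
\]
and $\ahat$ is its average. Given estimated quantiles $\hat q_1\le\hat q_2$, the plug-in interval is $\mathcal I=[\ahat-\hat q_2,\ahat-\hat q_1]$. We fix $\gamma\in(0,1)$ and put $z=\Phi^{-1}(1-\gamma/2)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Lebesgue measure of a set. Limits are taken along a sequence of laws whose index we suppress.

\subsection{Validity of the plug-in interval} We first record what coverage requires.

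\begin{lemma}\label{lem_valid}
Let the distribution function $\Psi$ of $\bar\epsilon$ given $X$ be continuous. Take $0<u_1<u_2<1$ with $u_2-u_1=1-\gamma$, and put $\Delta=\max_j|\Psi(\hat q_j-\bar r)-u_j|$ and $E_0=\{u_1\le\Psi(\bar\epsilon)\le u_2\}$. For every $\sigma$-field $\mathcal G$ and $x>0$,
\[
\E\big|\Pp[\bar\alpha\in\mathcal I\mid\mathcal G]-\Pp[E_0\mid\mathcal G]\big|\le 4x+\Pp[\Delta>x].
\]
If $\Delta\overset{P}{\to}0$, then $\Pp[\bar\alpha\in\mathcal I\mid X]\overset{P}{\to}1-\gamma$. In that case, $\Pp[\bar\alpha\in\mathcal I\mid X,\alpha]\overset{P}{\to}1-\gamma$ if and only if $\Pp[E_0\mid X,\alpha]\overset{P}{\to}1-\gamma$.
\end{lemma}

\begin{proof}
The interval covers exactly when $\hat q_1-\bar r\le\bar\epsilon\le\hat q_2-\bar r$. On $\{\Delta\le x\}$, this event agrees with $E_0$ unless $|\Psi(\bar\epsilon)-u_j|\le x$ for some $j$. Since $\Psi(\bar\epsilon)$ is uniform given $X$, that has probability at most $4x$, and $\Pp[E_0\mid X]=1-\gamma$.
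\end{proof}

\begin{remark}
The Lipschitz condition in Proposition 1 of \citet{AF} gives $\Psi(\hat q_j)\overset{P}{\to}u_j$. Together with $r\overset{P}{\to}0$, this yields $\Delta\overset{P}{\to}0$ when the functions $\Psi$ are uniformly equicontinuous along the sequence. Some requirement of this kind must be added to their statement. If $k=1$, $\epsilon\sim N(0,n^{-2})$ has a known law and $r=n^{-1/2}$, their hypotheses hold, but coverage tends to zero as $n\to\infty$.
\end{remark}

\subsection{Prediction sets cannot be shortened} The next lemma computes the worst-case coverage of an arbitrary procedure.

\begin{lemma}\label{lem_pred}
Let $\mathcal C(Y,\xi)\subset\R$ have a Borel graph, and define
\[
K(\xi)=\{t\in\R:\ \bar y-t\in\mathcal C(y,\xi)\text{ for all }y\in\R^k\}.
\]
Fix the law of $(Y(0),\xi)$. The minimum of $\Pp[\bar\alpha\in\mathcal C]$ over all conditional laws of $\alpha$ equals $\Pp[\bar Y(0)\in K(\xi)]$.

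Suppose also that $\bar\epsilon$ is independent of $(M,\xi)$ and has density $g$, and that for some $\lambda>0$ the set $\{g\ge\lambda\}$ has probability $1-\gamma$ and measure $\ell^*$. If the minimum above is at least $1-\gamma-\iota$, then $\E|\mathcal C|\ge\ell^*-\iota/\lambda$ under every law of the effects.
\end{lemma}

\begin{proof}
We have $\mathcal C\supset\bar Y-K(\xi)$, so coverage is at least $\Pp[\bar Y(0)\in K(\xi)]$. The set $\{(t,\xi):t\notin K(\xi)\}$ is the projection of the Borel set $\{(t,\xi,y):\bar y-t\notin\mathcal C(y,\xi)\}$. By the Jankov--von Neumann theorem \citep[Theorem 18.1]{Kechris}, a Borel subset of a product of Polish spaces has a universally measurable selection on its projection. Call it $y^*(t,\xi)$ and extend it by zero. With $\alpha=y^*(\bar Y(0),\xi)-Y(0)$, coverage fails whenever $\bar Y(0)\notin K(\xi)$. For the second claim,
\[
1-\gamma-\iota\le\E\int_{K(\xi)-\bar M}g\le\int(g-\lambda)_++\lambda\E|K|=1-\gamma+\lambda(\E|K|-\ell^*),
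\]
and $|\mathcal C|\ge|K|$.
\end{proof}

The set $\bar Y-K(\xi)$ inverts tests that satisfy Condition 3 of \citet{AF}. That sufficient condition is thus also necessary, up to enlarging the set.

\subsection{Shorter intervals with a fixed number of treated units}

\subsubsection{Environment} From now on effects are independent of errors, and covariates are held fixed. We first treat the limit problem in which the proxies and the error law are known, so that we observe $y=\alpha+\epsilon$. The errors may be heteroskedastic and mutually dependent.

\begin{assumption}\label{ass_smooth}
The vector $\epsilon$ has mean zero and a Lipschitz density $f$ such that, for every $n$, $f(e)+|\nabla f(e)|\le C_n(1+|e|)^{-n}$ almost everywhere.
\end{assumption}

This covers independent Laplace, logistic or normal errors, and gamma errors with shape at least two. Let $g$ be the density of $\bar\epsilon$. Fix $q_1<q_2$ with $\int_{q_1}^{q_2}g=1-\gamma$, and put $\ell=q_2-q_1$. When $g(q_j)>0$, let $\mu_j$ and $\Sigma_j$ be the mean and covariance matrix of $\epsilon$ given $\bar\epsilon=q_j$.

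A \emph{rule} is a map $y\mapsto A(y)\subset\R$ with a Borel graph. It reports the set $\bar y-A(y)$, whose coverage given $\alpha=a$ is
\[
\CP(a)=\Pp[\bar\epsilon\in A(a+\epsilon)].
\]
The plug-in interval corresponds to the constant rule $[q_1,q_2]$.

\begin{definition}\label{def_imp}
The interval $[q_1,q_2]$ is \emph{improvable} if some rule has $\CP(a)\ge1-\gamma$ for all $a$ and $|A(y)|\le\ell$ for all $y$, with $|A(y)|<\ell$ on a set of positive measure. It is \emph{strictly improvable} if, for some $x_0>0$, a rule $A(y)=[A_1(y),A_2(y)]$ satisfies
\[
\CP(a)>1-\gamma\ \text{ for all }a,\qquad \ell/2\le A_2(y)-A_1(y)\le\ell-x_0e^{-|y|}\ \text{ for all }y,
\]
with endpoints that are $\frac12$-Lipschitz in the supremum norm.
\end{definition}

The hardest case is an interval that is already shortest among constant rules. Its regular version is the following.

\begin{condition}\label{cond_short}
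For some $\lambda,c>0$, we have $\{g\ge\lambda\}=[q_1,q_2]$ and $|g(s)-\lambda|\ge c\min\{1,|s-q_1|,|s-q_2|\}$ for all $s$.
\end{condition}

\subsubsection{Main result}

\begin{proposition}\label{prop_main}
Suppose that Assumption \ref{ass_smooth} holds.
\begin{enumerate}
\item[(i)] The interval $[q_1,q_2]$ is strictly improvable if $g(q_1)\ne g(q_2)$. It is also strictly improvable if $g(q_1)=g(q_2)>0$ and $\Sigma_2-\Sigma_1$ has three positive or three negative eigenvalues, counted with multiplicity.
\item[(ii)] Let the errors be iid with a non-normal law $F$. There is $k_0=k_0(F,\gamma)$ such that, for each $k\ge k_0$, every interval $[q_1,q_2]$ of probability $1-\gamma$ is strictly improvable.
\item[(iii)] If $k\le3$ and Condition \ref{cond_short} holds, the interval is not improvable.
\item[(iv)] If $\epsilon$ is normal and $q_1=-q_2$, the interval is not improvable for any $k$. More generally, let $0\le\iota\le1$, and let a rule satisfy $\CP\ge1-\gamma-\iota$ and $|A|\le(1+\iota)\ell$ everywhere. Then $\E|A(a+\epsilon)|\ge(1-C\sqrt\iota)\ell$ for all $a$, where $C$ depends only on $\gamma$.
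\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app_main}.
\end{proof}

For iid errors, $\Sigma_j$ is a multiple of the projection onto $\{w:\bar w=0\}$. The eigenvalue condition in (i) then says that $k\ge4$ and that $\E[\sum_i(\epsilon_i-\bar\epsilon)^2\mid\bar\epsilon=q]$ differs between $q=q_1$ and $q=q_2$. This fails for symmetric errors and a symmetric interval, a case that part (ii) handles. When Condition \ref{cond_short} holds, Lemma \ref{lem_pred} applies with $\ell^*=\ell$. The improved interval is then shorter, in every sample, than the expected length of any prediction set that is valid under arbitrary dependence.

\begin{examplec}
For iid gamma errors with shape $\nu\ge2$ and unit scale, $g$ is a shifted gamma density, so its shortest interval satisfies Condition \ref{cond_short}. The ratios $(\epsilon_i+\nu)/(\bar\epsilon+\nu)$ are independent of $\bar\epsilon$. Hence $\E[\sum_i(\epsilon_i-\bar\epsilon)^2\mid\bar\epsilon=q]$ is proportional to $(q+\nu)^2$. By (i) and (iii), the shortest interval is improvable if and only if $k\ge4$.
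\end{examplec}

\subsubsection{Estimated proxies and error law} We now return to the asymptotics of \citet{AF}, with $k$ fixed. Their interval needs an estimate of the law of $\bar\epsilon$. Ours needs an estimate $\hat G$ of the law $G$ of the vector $\epsilon$, which residual resampling already provides. Let $d_W$ be the Wasserstein-1 distance for the supremum norm. To avoid questions of measurability, we round $\hat G$ so that it takes countably many values.

Let $[\hat q_1,\hat q_2]$ be computed from $\hat G$ and contain $\bar\epsilon$ with $\hat G$-probability at least $1-\gamma$, and let $\hat\ell$ be its length. Given a tolerance $\eta>0$, call a rule with $\frac12$-Lipschitz endpoints \emph{$x$-feasible} if
\[
\inf_a\CP_{\hat G}(a)\ge1-\gamma-\eta,\qquad 0\le A_2(y)-A_1(y)\le\hat\ell-xe^{-|y|}\ \text{ for all }y .
\]
Here $\CP_{\hat G}$ is coverage computed under $\hat G$. The plug-in rule is $0$-feasible. Let $\hat x$ be the largest element of $\{0,1,\frac12,\frac14,\ldots\}$ for which a feasible rule exists, let $\hat A$ be such a rule, and report $\mathcal J=\ahat-\hat A(\hat y)$.

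\begin{proposition}\label{prop_feas}
Let $G$ be fixed and satisfy Assumption \ref{ass_smooth}. Suppose that $r\overset{P}{\to}0$, that $\epsilon$ is independent of $(\alpha,\hat G)$, and that $\eta\to0$ with $d_W(\hat G,G)=o_P(\eta^2)$. Then
\[
|\mathcal J|\le|\mathcal I|-\hat xe^{-|\hat y|}\qquad\text{and}\qquad\Pp[\bar\alpha\in\mathcal J\mid\alpha]\ge1-\gamma-o_P(1).
\]
If $[q_1,q_2]$ is strictly improvable and $\hat\ell=\ell+o_P(\eta)$, then $\Pp[\hat x\ge x_1]\to1$ for some $x_1>0$.
\end{proposition}

\begin{proof}
See Appendix \ref{app_feas}.
\end{proof}

The proof shows that the distribution function of $\bar\epsilon$ is estimated with uniform error $o_P(\eta)$. The condition on $\hat\ell$ therefore holds for equal tails when $g(q_1),g(q_2)>0$, and for the shortest interval under Condition \ref{cond_short}. In the leading example, take $\hat G$ to be the $k$-fold product of the empirical law of the control residuals, rounded to multiples of $1/N_0$. Then $d_W(\hat G,G)=O_P(N_0^{-1/2})$, and $\eta=N_0^{-1/5}$ will do.

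\subsection{The size of the gain} The results above do not quantify the gain or $k_0$, and the search for $\hat A$ may be hard to carry out. We now give an explicit interval with a first-order gain. We work in the setting of Section \ref{sec_lead}, with $F$ continuous and all its moments finite. Let $\kappa_j$ be its cumulants.

Define the Appell polynomials of $F$ by the formal series $\sum_jB_j(x)t^j/j!=e^{tx}/\E e^{t\epsilon_1}$. Comparing coefficients gives
\begin{equation}\label{eq_appell}
\E B_j(v+\epsilon_1)=v^j,\qquad\E[\epsilon_1B_j(\epsilon_1)]=\kappa_{j+1},\qquad B_n(x+v)=\sum_{j=0}^n\binom njB_j(x)v^{n-j}.
\end{equation}
Call $H(v)=\sum_{j=2}^Dc_jv^j$ a \emph{dispersion polynomial} if $D$ is even and $H(v)\ge c(v^2+v^D)$ for some $c>0$. Put $\psi=\sum_jc_jB_j$, so that $\E\psi(v+\epsilon_1)=H(v)\ge0$. Let $\sigma_\psi$ be the standard deviation of $\psi(\epsilon_1)$, and let
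\[
\rho=\operatorname{Corr}(\epsilon_1,\psi(\epsilon_1))=\frac{\sum_jc_j\kappa_{j+1}}{\sigma\sigma_\psi}\in(-1,1).
\]
Let $\hat\psi,\hat\sigma_\psi,\hat\rho$ be the same objects for the empirical law of the control residuals, and put
\[
\hat Z=\frac1{\hat\sigma_\psi\sqrt k}\sum_{i=1}^k\hat\psi(Y_i-\bar Y).
\]
Following \citet{Cox}, for $\rho\ge0$ and $\tau=\sqrt{1-\rho^2}$ define
\[
J(x,\rho)=\big[\min\{-z,\rho x-\tau z\},\ \min\{z,\rho x+\tau z\}\big],
\]
and set $J(x,\rho)=-J(x,-\rho)$ for $\rho<0$. With $\hat\ell$ the length of the equal-tailed plug-in interval $\mathcal I$, we report
\[
\mathcal J_H=\ahat-\frac{\hat\ell}{2z}\,J(\hat Z,\hat\rho).
\]

\begin{proposition}\label{prop_gain}
Suppose that $k\to\infty$, that $k/N_0\to0$, and that $\alpha$ is independent of all the errors. For every dispersion polynomial $H$, we have $|\mathcal J_H|\le|\mathcal I|$ in every sample, and
\[
\liminf\ \inf_{a\in\R^k}\Pp[\bar\alpha\in\mathcal J_H\mid\alpha=a]\ge1-\gamma .
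\]
If $k^{-1/2}\sum_iH(a_i-\bar a)\to0$, and in particular if effects are homogeneous, then
\[
\E\left[\frac{|\mathcal J_H|}{|\mathcal I|}\,\middle|\,\alpha=a\right]\to\frac{1+\sqrt{1-\rho^2}}2 .
\]
Some $H$ has $\rho\ne0$ if and only if $F$ is not normal.
\end{proposition}

\begin{proof}
See Appendix \ref{app_gain}.
\end{proof}

For normal errors, Proposition \ref{prop_main}(iv) rules out such a gain for every rule, since its constant does not depend on $k$.

\begin{examplec}
With $H(v)=v^2$, the statistic $\hat Z$ compares the sample variances of the treated and the controls. For gamma errors with shape $\nu$, we get $\rho^2=2/(3+\nu)$. Under homogeneous effects, the limiting reduction in expected length is $11.3\%$ for $\nu=2$ and $14.6\%$ for exponential errors.
\end{examplec}

\begin{remark}
If the interval is allowed to be longer under heterogeneous effects, the two targets can differ in rate. Let the errors be iid uniform on $[-1,1]$, let the proxies be known, and put $t=2\log(2/\gamma)/k$. Since $\Pp[\epsilon_i+1>x]\le e^{-x/2}$ for all real $x$,
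\[
\Pp[\min_iy_i+1-t>\bar a\mid\alpha=a]\le\prod_ie^{-(t+\bar a-a_i)/2}=\gamma/2 .
\]
By symmetry, $[\min_iy_i+1-t,\ \max_iy_i-1+t]$ is a valid confidence interval for the realized effect. Its length is at most $2t=O(1/k)$ under homogeneous effects, while the lower bound of Lemma \ref{lem_pred} is of order $k^{-1/2}$.
\end{remark}

\begin{thebibliography}{99}
\bibitem[Alvarez and Ferman(2025)]{AF} Alvarez, L. and Ferman, B. (2025). On the relationship between prediction intervals, tests of sharp nulls and inference on realized treatment effects in settings with few treated units. arXiv:2506.14998.
\bibitem[Berger(1976a)]{BergerA} Berger, J. O. (1976a). Admissibility results for generalized Bayes estimators of coordinates of a location vector. \emph{Ann. Statist.}, 4:334--356.
\bibitem[Berger(1976b)]{BergerI} Berger, J. O. (1976b). Inadmissibility results for generalized Bayes estimators of coordinates of a location vector. \emph{Ann. Statist.}, 4:302--333.
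\bibitem[Blyth(1951)]{Blyth} Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22:22--42.
\bibitem[Brown(1966)]{Brown} Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.}, 37:1087--1136.
\bibitem[Cattaneo et al.(2021)]{CFT} Cattaneo, M. D., Feng, Y., and Titiunik, R. (2021). Prediction intervals for synthetic control methods. \emph{J. Amer. Statist. Assoc.}, 116:1865--1880.
\bibitem[Chernozhukov et al.(2021)]{CWZ} Chernozhukov, V., W\"uthrich, K., and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. \emph{J. Amer. Statist. Assoc.}, 116:1849--1864.
\bibitem[Conley and Taber(2011)]{CT} Conley, T. G. and Taber, C. R. (2011). Inference with ``difference in differences'' with a small number of policy changes. \emph{Rev. Econ. Stat.}, 93:113--125.
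\bibitem[Cox(2024)]{Cox} Cox, G. F. (2024). A simple and adaptive confidence interval when nuisance parameters satisfy an inequality. arXiv:2409.09962.
\bibitem[Ferman and Pinto(2019)]{FP} Ferman, B. and Pinto, C. (2019). Inference in differences-in-differences with few treated groups and heteroskedasticity. \emph{Rev. Econ. Stat.}, 101:452--467.
\bibitem[Joshi(1969)]{Joshi} Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. \emph{Ann. Math. Statist.}, 40:1042--1067.
\bibitem[Kabaila et al.(2010)]{KGL} Kabaila, P., Giri, K., and Leeb, H. (2010). Admissibility of the usual confidence interval in linear regression. \emph{Electron. J. Stat.}, 4:300--312.
\bibitem[Kechris(1995)]{Kechris} Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\bibitem[Ketz and McCloskey(2021)]{KM} Ketz, P. and McCloskey, A. (2021). Short and simple confidence intervals when the directions of some effects are known. arXiv:2109.08222.
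\bibitem[Lee et al.(2024)]{LTD} Lee, Y., Tchetgen Tchetgen, E., and Dobriban, E. (2024). Batch predictive inference. arXiv:2409.13990.
\bibitem[Liu and Xu(2026)]{LX} Liu, Z. and Xu, Y. (2026). Unit-level conformal inference for panel counterfactuals. arXiv:2611.19209.
\bibitem[Portnoy(1975)]{Portnoy} Portnoy, S. L. (1975). Admissibility of the best invariant estimator of one co-ordinate of a location vector. \emph{Ann. Statist.}, 3:448--450.
\bibitem[Stein(1956)]{Stein} Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, 1:197--206.
\bibitem[Tao et al.(2026)]{TZY} Tao, C., Zhou, Z., and Yang, Y. (2026). Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051.
\bibitem[Zhang and Richardson(2025)]{ZR} Zhang, Z. and Richardson, T. S. (2025). Individual treatment effect: prediction intervals and sharp bounds. arXiv:2506.07469.
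\end{thebibliography}

\appendix

\section{A criterion for strict improvement}

Let $\Hh=\{w\in\R^k:\bar w=0\}$, which has dimension $d=k-1$. For a vector $b$ with $\bar b=1$, write $\epsilon=\bar\epsilon b+W$ with $W\in\Hh$, and let $p(s,w)$ be the density of $(\bar\epsilon,W)$. It is a constant multiple of $f(sb+w)$. By Assumption \ref{ass_smooth}, $p(\cdot,w)$ and its Lipschitz constant are bounded by a function $p^*(w)$ that decays faster than any power. Put $L(w)=p(q_2,w)-p(q_1,w)$ and
\[
\Lambda u(a)=\int u(a+q_2b+w)p(q_2,w)\,dw-\int u(a+q_1b+w)p(q_1,w)\,dw .
\]
Positive constants $c,C$ may change from line to line and never depend on $a$.

\begin{lemma}\label{lem_pert}
Let $u,\omega$ be $C^1$ functions on $\R^k$ with $0<\omega\le1$ and
\[
\omega(y+e)\le C\omega(y)(1+|e|)^C,\qquad|\nabla\omega|\le C,\qquad|u|+|\nabla u|\le C\sqrt\omega .
\]
If $\Lambda u\ge c\,\omega$, then $[q_1,q_2]$ is strictly improvable.
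\end{lemma}

\begin{proof}
Put $A_1=q_1+\delta u+\delta^2\omega$ and $A_2=q_2+\delta u$. The first hypothesis with $e=-y$ gives $\omega(y)\ge ce^{-|y|}$. The length and Lipschitz requirements of Definition \ref{def_imp} therefore hold for small $\delta>0$.

Fix $a$ and $w$. For small $\delta$, the map $s\mapsto s-A_j(a+sb+w)$ is strictly increasing and has a unique zero $s_j$, with $|s_j-q_j|\le C\delta$. Given $W=w$, the rule covers exactly when $s_1\le\bar\epsilon\le s_2$. Let $y_j=a+q_jb+w$. On the segment from $y_j$ to $a+s_jb+w$ we have $\omega\le C\omega(y_j)$. This gives first $|s_j-q_j|\le C\delta\sqrt{\omega(y_j)}$, and then $s_j-q_j=\delta u(y_j)+O(\delta^2\omega(y_j))$. Hence
\[
\int_{q_j}^{s_j}p(s,w)\,ds=\delta u(y_j)p(q_j,w)+O\big(\delta^2\omega(y_j)p^*(w)\big).
\]
Integrating over $w$ and using $\omega(y_j)\le C\omega(a)(1+|w|)^C$, we obtain
\[
\CP(a)=1-\gamma+\delta\Lambda u(a)+O(\delta^2\omega(a)).
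\]
For small $\delta$, this exceeds $1-\gamma$ for all $a$.
\end{proof}

\section{Proofs of results in Section \ref{sec_gen}}

\subsection{Proof of Proposition \ref{prop_main}}\label{app_main}

\begin{proof}[Part (i)]
If $g(q_1)\ne g(q_2)$, apply Lemma \ref{lem_pert} with $\omega=1$ and $u=\operatorname{sign}(g(q_2)-g(q_1))$.

Now let $g(q_1)=g(q_2)=\lambda>0$, and take $b=(\mu_2-\mu_1)/\ell$. Then $W$ has the same conditional mean at the two endpoints, so
\begin{equation}\label{eq_mom}
\int L=0,\qquad\int wL=0,\qquad\int ww'L=\lambda(\Sigma_2-\Sigma_1).
\end{equation}
By the eigenvalue condition, there is a $3\times k$ matrix $\Pi$ with $\lambda\Pi(\Sigma_2-\Sigma_1)\Pi'=\pm2I_3$. Let $\mathcal D=\partial_t\pm\Delta_x$ on $\R\times\R^3$, with the same sign.

For $\zeta=(t,x)$, put $\|\zeta\|=(t^2+|x|^4)^{1/4}$ and $\langle\zeta\rangle=(1+\|\zeta\|^4)^{1/4}$. Minkowski's inequality gives $\langle\zeta+\zeta'\rangle\le\langle\zeta\rangle+\|\zeta'\|$, and $\{\|\zeta\|\le R\}$ has volume $CR^5$. The operator $\mathcal D$ has a fundamental solution $\Gamma$, namely the heat kernel or minus its time reversal. It is smooth off the origin and satisfies $\Gamma(R^2t,Rx)=R^{-3}\Gamma(t,x)$. Put $u_0=\Gamma*\langle\cdot\rangle^{-4}$, so that $\mathcal Du_0=\langle\cdot\rangle^{-4}$. We claim that
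\begin{equation}\label{eq_symbol}
|\partial_t^i\nabla_x^ju_0(\zeta)|\le C\langle\zeta\rangle^{-2-n},\qquad n=2i+j .
\end{equation}

Fix $\zeta$, and let $B=\langle\zeta\rangle$. Split $\Gamma=\chi\Gamma+(1-\chi)\Gamma$, where $\chi$ is a smooth cutoff, rescaled to equal one on $\{\|\cdot\|\le B/4\}$ and zero outside $\{\|\cdot\|\le B/2\}$. In the first term, let the derivatives fall on $\langle\cdot\rangle^{-4}$. This contributes at most
\[
CB^{-4-n}\int_{\|\zeta'\|\le B/2}\|\zeta'\|^{-3}\,d\zeta'\le CB^{-2-n}.
\]
In the second term, let them fall on $(1-\chi)\Gamma$. Separating the region $\|\zeta'\|\le2B$ from its complement, this contributes at most
\[
C\int(B+\|\zeta'\|)^{-3-n}\langle\zeta-\zeta'\rangle^{-4}\,d\zeta'\le CB^{-3-n}B+C\int_{\|\zeta'\|>2B}\|\zeta'\|^{-7-n}\,d\zeta'\le CB^{-2-n}.
\]
This proves \eqref{eq_symbol}.

For $R\ge1$, define the linear map
\[
\zeta(y)=\Big(\frac{\bar y}{\lambda\ell R^2},\ \frac{\Pi(y-\bar yb)}R\Big),
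\]
and put $u=u_0\circ\zeta$ and $\omega=\langle\zeta(\cdot)\rangle^{-4}$. Adding $q_jb+w$ to $a$ adds $(q_j/(\lambda\ell R^2),\Pi w/R)$ to $\zeta(a)$. Expand $u_0$ around $\zeta(a)$, to first order in $t$ and second order in $x$. The remainder involves $\partial_t^2u_0$, $\partial_t\nabla_xu_0$ and $\nabla_x^3u_0$, so by \eqref{eq_symbol} it is at most $CR^{-3}\langle\zeta(a)\rangle^{-5}(1+|w|)^C$. By \eqref{eq_mom},
\[
\Lambda u(a)=R^{-2}(\mathcal Du_0)(\zeta(a))+O\big(R^{-3}\langle\zeta(a)\rangle^{-5}\big)\ge\tfrac12R^{-2}\omega(a)
\]
for a large fixed $R$. The other hypotheses of Lemma \ref{lem_pert} follow from \eqref{eq_symbol} and the definition of $\omega$.
\end{proof}

\begin{proof}[Part (ii)]
Take $b=\one$. The normal law is determined by its moments, so $\kappa_{n+1}\ne0$ for some $n\ge2$. Fix this $n$.

\emph{Step 1: for large $k$, $L$ has a nonzero moment of order at most $n$.} Let $g_j(s)=\int B_j(s+w_1)p(s,w)\,dw$. This is the continuous density of the signed measure $\E[B_j(\epsilon_1);\bar\epsilon\in ds]$, and $g_0=g$. Let $\varphi_j(t)=\E[B_j(\epsilon_1)e^{\ii t\epsilon_1}]$. Since $\varphi_0\in L^2$, Fourier inversion gives, for $k\ge3$,
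\[
g_j\Big(\frac{\sigma x}{\sqrt k}\Big)=\frac{\sqrt k}{2\pi\sigma}\int e^{-\ii tx}\varphi_j\Big(\frac t{\sigma\sqrt k}\Big)\varphi_0\Big(\frac t{\sigma\sqrt k}\Big)^{k-1}dt .
\]
For $j\ge1$, $\varphi_j$ is bounded, and $\varphi_j(t)=\ii\kappa_{j+1}t+O(t^2)$ by \eqref{eq_appell}. In a neighborhood of zero, $|\varphi_0(t)|\le e^{-ct^2}$. Outside it, $\sup|\varphi_0|<1$ and $\varphi_0\in L^2$, so that region contributes an exponentially small amount. By dominated convergence, uniformly in $x$,
\begin{equation}\label{eq_llt}
\frac\sigma{\sqrt k}\,g\Big(\frac{\sigma x}{\sqrt k}\Big)\to\phi(x),\qquad g_j\Big(\frac{\sigma x}{\sqrt k}\Big)\to\frac{\kappa_{j+1}}{\sigma^2}x\phi(x)\quad(j\ge1),
\end{equation}
where $\phi$ is the standard normal density.

Suppose that, for infinitely many $k$, some interval makes all moments of $L$ up to order $n$ vanish. Then $g(q_1)=g(q_2)$. With $x_j=\sqrt kq_j/\sigma$, we get $\phi(x_1)-\phi(x_2)\to0$ and $\Phi(x_2)-\Phi(x_1)\to1-\gamma$. These force $x_1\to-z$ and $x_2\to z$. By \eqref{eq_appell},
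\[
\int B_n(w_1)p(q,w)\,dw=\sum_{j=0}^n\binom nj(-q)^{n-j}g_j(q).
\]
For $q=O(k^{-1/2})$, the terms with $j<n$ tend to zero by \eqref{eq_llt}; for $j=0$ this uses $n\ge2$. Hence $\int B_n(w_1)L(w)\,dw\to2\kappa_{n+1}z\phi(z)/\sigma^2\ne0$, a contradiction.

Let $m\le n$ be the lowest order of a nonzero moment of $L$. Part (i) covers $m=0$, so assume $m\ge1$. Then
\[
P(v)=\frac1{m!}\int(v\cdot w)^mL(w)\,dw
\]
is a nonzero homogeneous polynomial on $\Hh$, and it is invariant under permutations of the coordinates. On $\Hh$, define
\[
u_0(x)=(-1)^{m+1}P(\partial)\log(1+|x|^2).
\]

\emph{Step 2: $P(\partial)u_0\ge c(1+|x|^2)^{-m}$ once $d$ exceeds a bound that depends only on $m$.} Let $Z$ be standard normal on $\Hh$, and write $\|Q\|^2=\E|Q(Z)|^2$ for a polynomial $Q$. We use the identities
\[
\log(1+|x|^2)=\int_0^\infty\big(e^{-t}-e^{-t(1+|x|^2)}\big)\frac{dt}t,\qquad e^{-t|x|^2}=\E e^{\ii\sqrt{2t}\,Z\cdot x},
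\]
and $\E[Q(Z)e^{\ii Z\cdot v}]=e^{-|v|^2/2}\,\E Q(Z+\ii v)$. Differentiating under the integral gives
\begin{equation}\label{eq_rep}
P(\partial)u_0(x)=\int_0^\infty(2t)^me^{-t(1+|x|^2)}\,\E\big[P(Z+\ii\sqrt{2t}\,x)^2\big]\frac{dt}t .
\end{equation}

If $Q$ has degree at most $m$, its Hermite expansion gives $\E|\nabla Q(Z)|^2\le m\|Q\|^2$. In particular, $\|\partial_vQ\|\le\sqrt m\,|v|\,\|Q\|$. For $P$, symmetry gives more. The quadratic form $v\mapsto\|\partial_vP\|^2$ on $\Hh$ is permutation invariant, so it is a multiple of $|v|^2$. Its trace is at most $m\|P\|^2$, so $\|\partial_vP\|\le\sqrt{m/d}\,|v|\,\|P\|$. Consequently $\|\partial_v^jP\|\le d^{-1/2}(\sqrt m|v|)^j\|P\|$ for all $j\ge1$. Since $P(Z+\ii v)=\sum_{j\le m}\ii^j\partial_v^jP(Z)/j!$, we obtain
\[
\big|\E[P(Z+\ii v)^2]-\|P\|^2\big|\le C_md^{-1/2}(1+|v|^{2m})\|P\|^2 ,
\]
where $C_m$ depends only on $m$. Insert this in \eqref{eq_rep} and substitute $t'=t(1+|x|^2)$, noting that $2t|x|^2\le2t'$. Then
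\[
P(\partial)u_0(x)\ge2^m\|P\|^2(1+|x|^2)^{-m}\big\{(m-1)!-C_m'd^{-1/2}\big\},
\]
which proves the claim.

\emph{Step 3: conclusion.} Choose $k_0$ so that, for $k\ge k_0$, Step 1 applies and Step 2 applies to every $m\le n$. Fix such a $k$. Put $x(y)=(y-\bar y\one)/R$, $u=u_0\circ x$ and $\omega=(1+|x(\cdot)|^2)^{-m}$. Direct differentiation gives $|\nabla^ju_0(x)|\le C(1+|x|^2)^{-(m+j)/2}$. The moments of $L$ of order below $m$ vanish, so Taylor's theorem at $x=x(a)$ yields
\[
\Lambda u(a)=\int u_0(x+w/R)L(w)\,dw=R^{-m}P(\partial)u_0(x)+O\big(R^{-m-1}(1+|x|^2)^{-m-1/2}\big).
\]
For a large fixed $R$ this is at least $c\,\omega(a)$, and Lemma \ref{lem_pert} applies.
\end{proof}

\begin{proof}[Part (iii)]
Take $b=(\mu_2-\mu_1)/\ell$. Let a rule satisfy $\CP\ge1-\gamma$ and $|A|\le\ell$. Put
\[
I(y,s)=\one\{s\in A(y)\}-\one\{q_1\le s\le q_2\},\qquad\varrho(y)=\int|I(y,s)|\,ds\le2\ell .
\]
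It suffices to show that $\varrho=0$ almost everywhere. We have $\int I\,ds\le0$ and $I(g-\lambda)=-|I||g-\lambda|$. At least half of the set $\{s:I(y,s)\ne0\}$ lies at distance $\varrho(y)/8$ or more from both endpoints. Condition \ref{cond_short} therefore gives $\int|I||g-\lambda|\,ds\ge c\varrho^2$.

Write $y=tb+x$ with $x\in\Hh$. For $R\ge1$, let $\pi_R(y)=\{1+(t^2+|x|^4)/R^4\}^{-2}$. Then $\pi_R\uparrow1$, and $\int\pi_R=CR^{d+2}\le CR^4$ because $d\le2$. Also $|\nabla_x\pi_R|\le C\pi_R/R$ and $|\partial_t\pi_R|+|\nabla_x^2\pi_R|\le C\pi_R/R^2$, while $\pi_R(y+e)\le C\pi_R(y)(1+|e|)^8$. Integrating the coverage constraint against $\pi_R$ gives
\begin{equation}\label{eq_blyth}
0\le\iint I(y,s)h_R(y,s)\,ds\,dy,\qquad h_R(y,s)=\int\pi_R(y-sb-w)p(s,w)\,dw .
\end{equation}

Let $m(s)=\int wp(s,w)\,dw$. This function is bounded and Lipschitz, and by \eqref{eq_mom} it takes a common value $m_0$ at $q_1$ and $q_2$. Thus $|m(s)-m_0|\le C|g(s)-\lambda|$. By Taylor's theorem, uniformly in $s$,
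\[
h_R=\pi_R\,(g-\lambda)-\nabla_x\pi_R\cdot(m-m_0)+(\lambda\pi_R-\nabla_x\pi_R\cdot m_0)+O(R^{-2}\pi_R).
\]
For large $R$, the second term is at most $\frac12\pi_R|g-\lambda|$ in absolute value, and the third is nonnegative and free of $s$. So \eqref{eq_blyth} implies
\begin{equation}\label{eq_key}
\int\pi_R\varrho^2\le CR^{-2}\int\pi_R\varrho .
\end{equation}
By Cauchy--Schwarz, $\int\pi_R\varrho^2\le CR^{-4}\int\pi_R\le C$, and hence $\int\varrho^2<\infty$. For any ball $B$, Cauchy--Schwarz on $B^c$ bounds the right side of \eqref{eq_key} by $CR^{-2}\int_B\varrho+C(\int_{B^c}\varrho^2)^{1/2}$. Letting $R\to\infty$ and then $B\uparrow\R^k$ gives $\int\varrho^2=0$.
\end{proof}

\begin{proof}[Part (iv)]
Rescale so that $\bar\epsilon\sim N(0,1)$ and $\ell=2z$. Take $b=\operatorname{Cov}(\epsilon,\bar\epsilon)$, so that $W$ is independent of $\bar\epsilon$. Fix $a$, and let the effects be $a+\theta b$, with $\theta\sim N(0,R^2)$ independent of $\epsilon$ and $R\ge1$. The data are equivalent to $(T,W)$, where $T=\theta+\bar\epsilon$. Given the data, $\bar\epsilon$ is normal with variance $1/(1+R^{-2})$.

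Put $Q(x)=2\Phi(x/2)-1$ and $\ell'=(1+\iota)\ell$. The conditional probability that $\bar\epsilon\in A$ is at most
\[
Q\big(|A|\sqrt{1+R^{-2}}\big)\le1-\gamma+C(\iota+R^{-2})-c(\ell'-|A|),
\]
because $Q'\le1$ everywhere and $Q'\ge c$ on $[0,4z]$. Averaging and using the coverage constraint gives $\E(\ell'-|A|)\le C(\iota+R^{-2})$. The density of $(T,W)$ at $\theta=0$ is at most $2R$ times its marginal density. Hence
\[
\E\big[\ell'-|A(a+\epsilon)|\big]\le C(R\iota+1/R).
\]
Take $R=\iota^{-1/2}$ if $\iota>0$. If $\iota=0$, let $R\to\infty$ to get $|A|=\ell$ almost everywhere.
\end{proof}

\subsection{Proof of Proposition \ref{prop_feas}}\label{app_feas}

\begin{proof}
The length bound holds by construction. Take $b=\one$, and consider any rule with $\frac12$-Lipschitz endpoints and any $a$. The function $e\mapsto\bar e-A_j(a+e)$ is $\frac32$-Lipschitz and increases at rate at least $\frac12$ in the direction $\one$. Therefore
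\begin{equation}\label{eq_anti}
\Pp\big[|\bar\epsilon-A_j(a+\epsilon)|\le x\big]\le4x\int p^*=Cx .
\end{equation}
Replacing $\epsilon$ by any random vector $\epsilon'$ on the same space thus changes coverage by at most $Cx+\Pp[\|\epsilon-\epsilon'\|_\infty>x]$, for every $x>0$. An optimal coupling and Markov's inequality give
\begin{equation}\label{eq_unif}
|\CP_{\hat G}(a)-\CP_G(a)|\le C\,d_W(\hat G,G)^{1/2}=o_P(\eta),
\end{equation}
uniformly over $a$ and over such rules.

Condition on $(\alpha,\hat G)$. This fixes $\hat A$ and leaves $\epsilon$ with law $G$. Taking $\epsilon'=\epsilon+r$, we obtain
\[
\Pp[\bar\alpha\in\mathcal J\mid\alpha,\hat G]\ge1-\gamma-\eta-\min\{1,C\,d_W(\hat G,G)^{1/2}\}-Cx-\Pp[\|r\|_\infty>x\mid\alpha,\hat G].
\]
If $x\to0$ slowly enough, the error terms have expectations tending to zero. Their conditional expectations given $\alpha$ are then $o_P(1)$, which proves the coverage claim.

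Finally, let $A_1,A_2,x_0$ be as in Definition \ref{def_imp}, and let $x_1\le x_0$ be a positive element of $\{1,\frac12,\ldots\}$. With probability tending to one, the rule $[A_1,A_2-(\ell-\hat\ell)_+]$ meets the length constraints for $x_1$. By \eqref{eq_anti} and \eqref{eq_unif}, its $\hat G$-coverage is at least $1-\gamma-o_P(\eta)$, uniformly in $a$. It is therefore $x_1$-feasible with probability tending to one.
\end{proof}

\subsection{Proof of Proposition \ref{prop_gain}}\label{app_gain}

\begin{proof}
The length of $J$ lies between $2\tau z$ and $2z$, so $|\mathcal J_H|\le|\mathcal I|$. The estimators $\hat\sigma_\psi$ and $\hat\rho$ are consistent, and the coefficients of $\hat\psi-\psi$ are $O_P(N_0^{-1/2})$. The Berry--Esseen bound, applied to the resampled residuals, gives $\sqrt k\,\hat\ell\overset{P}{\to}2z\sigma$.

\emph{Step 1: expansion.} Take any sequence of effect vectors $a$. Put $v_i=a_i-\bar a$, $\beta=k^{-1}\sum_iH(v_i)\ge0$ and $\beta^+=\beta+k^{-1/2}$. We claim that
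\begin{equation}\label{eq_exp}
\frac1k\sum_i\hat\psi(v_i+\epsilon_i-\bar\epsilon)=\beta+\frac1k\sum_i\psi(\epsilon_i)+o_P(\beta^+).
\end{equation}
Let $m_p=k^{-1}\sum_i|v_i|^p$. The lower bound on $H$ gives $m_p\le C\beta$ for $2\le p\le D$. It also gives $m_1\le C\sqrt\beta$ and $\max_i|v_i|\le C(k\beta)^{1/D}$.

The variable $\psi(v+\epsilon_1)-\psi(\epsilon_1)-H(v)$ has mean zero. It is a polynomial in $v$ of degree at most $D-1$ with no constant term. Its average over the treated units therefore has variance at most
\[
\frac Ck(m_2+m_{2D-2})\le C\big(\beta/k+\beta^{2-2/D}k^{-2/D}\big)\le C(\beta^+)^2k^{-1/D}.
\]
This proves \eqref{eq_exp} with $\psi(v_i+\epsilon_i)$ on the left.

Next, expand in $\bar\epsilon=O_P(k^{-1/2})$. Since $\E\psi'(\epsilon_1)=H'(0)=0$, we have $k^{-1}\sum_i\psi'(v_i+\epsilon_i)=O_P(k^{-1/2}+\sqrt\beta+\beta)$. The linear term is thus $O_P(k^{-1/4}\beta^+)$. Averages of powers of $|v_i+\epsilon_i|$ up to order $D$ are $O_P(1+\beta)$, and $1+\beta\le\sqrt k\beta^+$. So the higher-order terms are $O_P(k^{-1/2}\beta^+)$, and replacing $\psi$ by $\hat\psi$ costs $O_P(\sqrt{k/N_0}\,\beta^+)$. This proves \eqref{eq_exp}.

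\emph{Step 2: limits.} It suffices to prove coverage along sequences on which $\sqrt k\beta/\sigma_\psi\to t\in[0,\infty]$. The interval covers exactly when $\hat U\in J(\hat Z,\hat\rho)$, where
\[
\hat U=2z(\ahat-\bar a)/\hat\ell=\sqrt k\bar\epsilon/\sigma+o_P(1).
\]
If $t=\infty$, then $\hat Z\overset{P}{\to}\infty$ by \eqref{eq_exp}. The endpoints of $J(\hat Z,\hat\rho)$ then tend to $\pm z$, whether or not $\rho=0$, and coverage tends to $1-\gamma$. If $t<\infty$, then $(\hat U,\hat Z)$ converges in law to $(U,V+t)$, where $(U,V)$ is standard bivariate normal with correlation $\rho$. The endpoints of $J$ are continuous and $|\rho|<1$, so coverage tends to $\Pp[U\in J(V+t,\rho)]$.

\emph{Step 3: the normal model.} That this probability is at least $1-\gamma$ is due to \citet{Cox}; we include a short verification. By symmetry take $\rho\ge0$. Write $U=\rho V+\tau N$, with $N$ standard normal, and put $h=\rho t/\tau\ge0$. Coverage fails on $\{U>z\}\cup\{N>z+h\}$ and on $\{U<-z,\ N<h-z\}$. Since $(U,N)$ and $(-N,-U)$ have the same law, the failure probability is
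\[
\gamma+\Pp[U\le z,\ N>z+h]-\Pp[U\le z-h,\ N>z].
\]
The centered normal variable $(U+N)/2$ is independent of $N-U$. Given $N-U$, the last two events place it in intervals of equal length, centered at $z+h/2$ and $z-h/2$ respectively. The second center is at least as close to zero as the first. The failure probability is therefore at most $\gamma$.

\emph{Step 4: length.} If $t=0$, the bounded ratio $|\mathcal J_H|/|\mathcal I|$ converges in law to $|J(V,\rho)|/(2z)$. By the symmetry of $V$,
\[
\E|J(V,\rho)|=\E\big[\min\{z,\tau z+\rho V\}+\max\{z,\tau z+\rho V\}\big]=(1+\tau)z .
\]

Finally, if $F$ is normal then $\kappa_{j+1}=0$ for all $j\ge2$, so $\rho=0$. Otherwise $\kappa_{n+1}\ne0$ for some $n\ge2$. For even $D\ge n$ and $|\theta|\le\frac12$, the function $v^2+v^D+\theta v^n$ is a dispersion polynomial. The numerator of $\rho$ is affine in $\theta$ with slope $\kappa_{n+1}$, so it vanishes for at most one $\theta$.
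\end{proof}

\end{document}
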